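# EGO versus TREGO: an Exponential Separation in the Dimension on Nondegenerate Matérn Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust regions are observed to make Efficient Global Optimization (EGO) scale better with the dimension. We prove that they do, and determine by how much. The model is an isotropic Matérn process of smoothness $\nu>2$ whose variance stays in a fixed interval. The domain is an $n$-dimensional cube with a half-diagonal of $R\ge1$ lengthscales. The objective is noiseless, lies in the unit ball of the native space, and has an interior global minimizer that is nondegenerate uniformly in $n$. In the worst case, EGO needs $\binom{n+p}{n}^{\Theta(1)}$ evaluations to reach a small accuracy $\varepsilon$, where $p=\lceil R^2\log^{1/\nu}(1/\varepsilon)\rceil$. Its trust-region version TREGO needs at most $\binom{n+\lceil R^2\rceil}{n}^{O(1)}+O(\log(1/\varepsilon))$. No implied constant depends on $n$ or $R$. From a sufficiently good starting point, TREGO needs only $O(n^2\log(2n)+\log(1/\varepsilon))$ evaluations, while for $R$ of order $\sqrt n$ EGO makes no progress for exponentially many evaluations.

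## 1 Introduction

Bayesian optimization addresses problems

$$\min_{x\in\Omega}f(x),\qquad \Omega\subset\mathbb R^n,$$

in which each value of $f$ is costly. Its standard form, EGO [9], models $f$ by a Gaussian process (GP) and evaluates $f$ where the expected improvement (EI) is largest. Two remedies are used when $n$ grows. One confines some evaluations to a trust region, as in TuRBO [6] and in the TREGO method of Diouane, Picheny, Le Riche and Scotto Di Perrotolo [5]. The other lets the lengthscale grow like $\sqrt n$ [8].

The support for both remedies is mainly experimental. In [5], the advantage of TREGO over EGO increases with $n$. The analysis there gives a stationarity condition along limit directions, but neither a rate nor a comparison with EGO. The classical analyses of EGO [2, 12] treat $n$ as fixed.

This paper determines how the cost of both methods depends jointly on the dimension, the lengthscale and the accuracy, in the setting of Section 2. The answer is expressed through

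$$\Lambda(p):=p\log(1+n/p)+n\log(1+p/n),$$

which is of the order of $\log\binom{n+p}{n}$. Write $\lambda=\log(1/\varepsilon)$, with $\varepsilon$ below a constant threshold.

1. EGO needs $\exp\big(\Theta(\Lambda(R^2\lambda^{1/\nu}))\big)$ evaluations in the worst case. The slowdown affects every objective in the class: once the error equals $\varepsilon$, it does not change until that many points have been evaluated (Theorems 4.1, 4.2 and 5.2).
2. TREGO needs at most $\exp\big(O(\Lambda(R^2))\big)+O(\lambda)$ evaluations. If the initial error is below a constant, the first term becomes $O(n^2\log(2n))$ (Theorem 4.3).
3. For large $R$ and without a good starting point, every deterministic method needs $\exp(\Omega(\Lambda(R^2)))$ evaluations (Theorem 5.1).
4. The maximum likelihood variance does not repair EGO in the worst case. From certain initial designs it spends exponentially many evaluations on the vertices of the cube, for a strongly convex objective (Theorem 5.3).

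Thus the accuracy enters the exponent of the dimension for EGO, whereas for TREGO the costs of dimension and accuracy add.

Sections 2 and 3 describe the two methods. Section 4 contains the complexity analysis, Section 5 the comparison, and Section 6 the conclusions. Norms on $\mathbb R^n$ are Euclidean.

## 2 The Efficient Global Optimization Framework

Distances are measured in lengthscales. The domain is $\Omega=[-a,a]^n$, with half-diagonal $R:=a\sqrt n\ge1$. The unit cube with lengthscale $\ell$ corresponds to $R=\sqrt n/(2\ell)$.

Fix $\nu>2$, for instance $\nu=5/2$. The Matérn correlation is $K(\|x-y\|^2)$, where

$$K(w)=\int_0^\infty e^{-uw}\,\pi(du),\qquad \pi(du)=\frac{(\nu/2)^\nu}{\Gamma(\nu)}\,u^{-\nu-1}e^{-\nu/(2u)}\,du .$$

The probability measure $\pi$ does not depend on $n$. It has moments of all orders below $\nu$, and

$$\pi([U,\infty))\le CU^{-\nu}\ \ (U>0),\qquad \pi([U,\infty))\ge cU^{-\nu}\ \ (U\ge1).\tag{1}$$

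Let $\mathcal H$ be the native (reproducing kernel Hilbert) space on $\mathbb R^n$. With $\phi(x)=K(\|\cdot-x\|^2)$, one has $f(x)=\langle f,\phi(x)\rangle$.

Given a design of experiments (DoE) $\{x_1,\dots,x_t\}$, let $V_t$ be the span of $\phi(x_1),\dots,\phi(x_t)$. Under a centered GP prior of variance $\tau_t^2$, the posterior mean $m_t$ is the orthogonal projection of $f$ on $V_t$. The posterior standard deviation is $\tau_ts_t(x)$, where $s_t(x)=\operatorname{dist}(\phi(x),V_t)\le1$. If $\|f\|_{\mathcal H}\le1$, then

$$|f|\le1,\qquad |m_t|\le1,\qquad |f-m_t|\le s_t.\tag{2}$$

With $f_{\min}=\min_{i\le t}f(x_i)$ and $Z$ standard normal,

$$\mathrm{EI}_t(x)=\mathbb E\big(f_{\min}-m_t(x)+\tau_ts_t(x)Z\big)_+ .$$

A *global step* evaluates $f$ at any maximizer of $\mathrm{EI}_t$ over $\Omega$. EGO repeats global steps from a nonempty initial DoE. Its error is $\Delta_t=f_{\min}-\min_\Omega f$.

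Except in Section 5.3, $\tau_t$ is any deterministic function of the data with values in a fixed interval $[1/\bar\tau,\bar\tau]$.

**Definition 2.1.** The class $\mathcal F$ consists of the functions with $\|f\|_{\mathcal H}\le1$ for which some interior point $\bar x$ of $\Omega$ satisfies

$$f(x)-f(\bar x)\ge\mu\min\{1,\|x-\bar x\|^2\}\quad(x\in\Omega),\qquad \nabla^2f(\bar x)\succeq\mu I.\tag{3}$$

Other local minimizers are allowed. The constant $\mu>0$ is fixed, and small enough in terms of $\nu$ for the examples below to belong to $\mathcal F$. The simplest example is $-\phi(y)$ with $y$ interior. Its Hessian at $y$ is $-2K'(0)I$, and convexity of $K$ gives

$$1-K(w)\ge(1-K(1))\min\{1,w\}.\tag{4}$$

Throughout, $c$, $C$ and $\varepsilon_0$ are positive constants that depend only on $\nu,\mu,\bar\tau$ and the parameters of TREGO. **They never depend on $n$, $R$, $\varepsilon$, $f$ or the DoE.**

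The function $\Lambda$ is increasing and concave, with $\Lambda(0)=0$. Hence $\Lambda(bp)\le b\Lambda(p)$ for $b\ge1$. We also use

$$\binom{n+p}{n}\le e^{\Lambda(p)},\qquad 1+p\le e^{\Lambda(p)},\qquad 1+n\le e^{\Lambda(1)}.\tag{5}$$

## 3 The Trust-Region Framework (TREGO)

### 3.1 The TREGO algorithm

We analyze Algorithm 1 of [5] with its default forcing function $\rho(\sigma)=\sigma^2$. Its parameters are integers $G,L\ge1$ and reals $0<\beta<1<\gamma$, $\sigma_0>0$ and $0<d_{\min}<d_{\max}$. The first center $x_0^*$ is the best point of the initial DoE.

Iteration $k$ uses the test $f_{\min}\le f(x_k^*)-\sigma_k^2$.

1. **Global phase.** Make $G$ global steps. If the test holds, go to 3.
2. **Local phase.** Make $L$ steps, each maximizing the current EI over
$$\Omega_k=\{x\in\Omega:\ d_{\min}\sigma_k\le\|x-x_k^*\|\le d_{\max}\sigma_k\}.$$
These steps are skipped if $\Omega_k$ is empty.
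3. **Update.** If the test holds, the iteration is *successful*: $x_{k+1}^*$ is the best point of the DoE and $\sigma_{k+1}=\gamma\sigma_k$. Otherwise $x^*_{k+1}=x_k^*$ and $\sigma_{k+1}=\beta\sigma_k$.

Every evaluation joins the DoE, and both phases use the same model as EGO. A success requires $\sigma_k^2\le2$, so

$$\sigma_k\le\max\{\sigma_0,\gamma\sqrt2\}.\tag{6}$$

### 3.2 Extensions

**Estimated variance.** The rule $\tau_t=\|m_t\|_{\mathcal H}$ is the centered version of the estimator proposed by Bull [2]. It is covered as soon as one initial value has modulus at least $1/\bar\tau$.

**Other domains.** The upper bounds, Theorems 4.1 and 4.3, use only that $\Omega$ is compact, convex and contained in a ball of radius $R$. They therefore also apply to fixed anisotropic lengthscales.

### 3.3 Related work

**Rates for EI.** Vazquez and Bect [12] proved consistency, and Bull [2] proved rates over native-space balls in fixed dimension. Lemma 4.2 is essentially his Lemma 8. Recent work on cumulative regret [14, 16] gives examples in which EI keeps sampling away from the optimum. In particular, Wang et al. [14] use the uncertainty left in an outer region to limit the evaluations near a minimizer on an interval. Theorem 4.2 uses the same mechanism, with estimates that are sharp in $n$ and $R$.

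**Local Bayesian optimization.** Wu et al. [15] and von Rohr et al. [13] obtain stationarity rates, linear in $n$ in the noiseless case, for a method that designs its samples to estimate gradients. Namura and Takemori [10] obtain improved regret upper bounds by selecting a trust region. To our knowledge, a separation between EGO and a trust-region version of it has not been proved before.

**Techniques.** De Freitas et al. [3] exploit a nondegenerate optimum in a GP branch-and-bound method. Lemma 4.3 adapts the determinant argument of DeVore et al. [4]. Lemmas 4.4 and 4.5 are versions, for arbitrary designs, of the principle that $n^p$ samples let a kernel method learn polynomials of degree $p$ [7]. The idea that failed trust-region steps improve the model is due to Scheinberg and Toint [11], for polynomial interpolation.

## 4 Complexity Analysis of EGO and TREGO

### 4.1 Properties of the model

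Set $\alpha=\min\{1,(\nu-2)/2\}$.

**Lemma 4.1.** *The map $\phi$ is twice continuously differentiable. For unit vectors $h,h'$,*

$$\|D\phi(x)h\|\le C,\quad \|D^2\phi(x)[h,h']\|\le C,\quad \|(D^2\phi(x)-D^2\phi(y))[h,h']\|\le C\|x-y\|^\alpha .$$

*The same bounds hold for every $f$ with $\|f\|_{\mathcal H}\le1$.*

**Proof.** Let $\omega=\sqrt{2u}\,\xi$, where $u\sim\pi$ and $\xi\sim N(0,I_n)$ are independent. Then $K(\|x-y\|^2)=\mathbb Ee^{i\omega\cdot(x-y)}$, so $\phi(x)$ can be identified with $e^{i\omega\cdot x}\in L^2$. The three squared norms are at most

$$\mathbb E(\omega\cdot h)^2,\qquad \mathbb E(\omega\cdot h)^2(\omega\cdot h')^2,\qquad 4\,\mathbb E(\omega\cdot h)^2(\omega\cdot h')^2|\omega\cdot(x-y)|^{2\alpha}.$$

By Hölder's inequality, these are bounded using only one-dimensional Gaussian moments and $\mathbb Eu^{2+\alpha}<\infty$. The last claim follows from $f=\langle f,\phi\rangle$. ∎

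For $b>0$ and $D\ge0$ we use the Gaussian estimates

$$c\,b\,e^{-D^2/b^2}\le\mathbb E(bZ-D)_+\le b\,e^{-D^2/(2b^2)}.\tag{7}$$

The middle term increases with $b$.

**Lemma 4.2.** *Let $\|f\|_{\mathcal H}\le1$ and $I_t(x)=(f_{\min}-f(x))_+$. Then*

$$c\,I_t(x)\le\mathrm{EI}_t(x)\le I_t(x)+Cs_t(x).$$

**Proof.** The upper bound follows from (2). For the lower bound, assume $I_t(x)>0$. If $s_t(x)\le I_t(x)/2$, then $\mathrm{EI}_t(x)\ge f_{\min}-m_t(x)\ge I_t(x)/2$. Otherwise $\mathrm{EI}_t(x)\ge s_t(x)\,\mathbb E(\tau_tZ-1)_+\ge cI_t(x)$. ∎

**Lemma 4.3.** *Let $v_1,\dots,v_N$ be vectors of a Hilbert space, of norm at most $A$ and within distance $\eta>0$ of a subspace $W$ of dimension at most $M$. Suppose that each $v_j$ is at distance at least $\delta>e\eta$ from the span of its predecessors. Then*

$$N\le M\,\frac{\log(A/\eta)}{\log(\delta/(e\eta))}.$$

*In particular, $N\le M\log(8A/\delta)$ when $\eta=\delta/8$.*

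**Proof.** Write the Gram matrix of the vectors $v_j/\eta$ as $X+Y$, according to their components in $W$ and $W^\perp$. Then $X$ has rank at most $M$ and trace at most $NA^2/\eta^2$, and $\operatorname{tr}Y\le N$. Concavity of $\log\det$ and the arithmetic–geometric mean inequality give

$$(\delta/\eta)^{2N}\le\det(I+X+Y)\le e^{\operatorname{tr}Y}\det(I+X)\le e^N\Big(1+\frac{NA^2}{M\eta^2}\Big)^M.$$

Since $A\ge\delta\ge\eta$, the right side is at most $e^{2N}(A/\eta)^{2M}$. ∎

The next two lemmas bound, from both sides, the number of evaluations needed to reduce the posterior variance.

**Lemma 4.4.** *Let $0<\delta\le1$. In any sequence of evaluations, the number of points $x_{t+1}$ that lie in a given ball of radius $r$ and satisfy $s_t(x_{t+1})\ge\delta$ is at most*

$$C\,(1+r^2/\delta)\,\log(8/\delta)\,\exp\big(C\Lambda(1+r^2\delta^{-2/\nu})\big).$$

**Proof.** Center the ball at $0$. Expanding $e^{2ux\cdot y}$ shows that the vectors $\phi(x)$ have the same inner products as

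$$\Phi_x(u,\mathbf j)=e^{-u\|x\|^2}\,\frac{(2u)^{|\mathbf j|/2}x^{\mathbf j}}{\sqrt{\mathbf j!}},\qquad \mathbf j\in\mathbb N^n,$$

in $L^2(\pi\otimes\text{counting measure})$. For fixed $u$, the squared mass of $\Phi_x$ is distributed over the degrees $|\mathbf j|$ by the Poisson law of mean $2u\|x\|^2$.

Let $p\ge2\nu$ be an integer, and let $S$ be a sum of $p+1$ independent standard exponential variables, independent of $u\sim\pi$. A Poisson variable of mean $b$ exceeds $p$ with probability $\mathbb P(S\le b)$. By (1), the squared mass in degrees above $p$ is therefore at most

$$\mathbb P(S\le2ur^2)\le Cr^{2\nu}\,\mathbb ES^{-\nu}\le C(r^2/p)^\nu .$$

We can choose $p\le C(1+r^2\delta^{-2/\nu})$ so that deleting these degrees changes $\Phi_x$ by at most $\delta/16$.

Next, in the factor $e^{-u\|x\|^2}$, round $\|x\|^2$ up to a positive multiple $w$ of a mesh $\zeta$. This changes the vector by at most $\zeta(\mathbb Eu^2)^{1/2}$, which equals $\delta/16$ for some $\zeta=c\delta$.

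The resulting vector is a combination of the functions $e^{-uw}u^{|\mathbf j|/2}$ placed at the indices $\mathbf j$ with $|\mathbf j|\le p$. As $w$ and $\mathbf j$ vary, these span a space of dimension at most $C(1+r^2/\delta)\binom{n+p}{n}$. Apply Lemma 4.3 and (5). ∎

Let $s_{t,u}$ be the analogue of $s_t$ for the Gaussian kernel $e^{-u\|x-y\|^2}$. A posterior variance is a minimum of expressions that are linear in the kernel, so

$$s_t^2(y)\ge\int s_{t,u}^2(y)\,\pi(du).\tag{8}$$

**Lemma 4.5.** *For every $\eta>0$ there is $p_0(\eta)$ with the following property. If $p:=UR^2\ge p_0(\eta)$, there is a finite set $Q\subset\frac12\Omega$ such that, for every DoE of size $t\le e^{c\Lambda(p)}$ and every $u\ge U$,*

$$\frac1{|Q|}\sum_{y\in Q}s_{t,u}^2(y)\ge1-\eta .$$

**Proof.** The quantity $1-s_{t,u}^2(y)$ is the squared norm of the projection of the feature vector of $y$ on a space of dimension at most $t$. By Ky Fan's principle, its average over $Q$ is at most the sum $\Sigma$ of the $t$ largest eigenvalues of $|Q|^{-1}\big(e^{-u\|y-y'\|^2}\big)_{y,y'\in Q}$. Note that $Ua^2=p/n$.

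*Case $p<2n$.* Take $Q=\{\pm a/2\}^n$. The matrix is a tensor power, with eigenvalues

$$\theta^{|J|}(1-\theta)^{n-|J|},\qquad J\subset\{1,\dots,n\},\qquad \theta=\tfrac12\big(1-e^{-ua^2}\big).$$

Here $\theta\in[\theta_0,1/2]$, where $\theta_0=\frac12(1-e^{-p/n})$ lies between $p/(5n)$ and $p/(2n)$. Concavity of $\theta\log(1/\theta)$ gives

$$n\theta\log\frac1\theta\ge\frac n2\,\theta_0\log\frac1{\theta_0}\ge\frac p{10}\max\Big\{\log2,\log\frac{2n}p\Big\}\ge c\Lambda(p).$$

By Chernoff's inequality, the eigenvalues with $|J|\le n\theta/2$ sum to at most $e^{-n\theta/8}\le e^{-p/40}$. Every other eigenvalue is at most $\theta^{n\theta/2}\le e^{-c'\Lambda(p)}$.

*Case $p\ge2n$.* Take the regular grid in $\frac12\Omega$ with $q=1+\lfloor\sqrt{p/(2n)}\rfloor\ge2$ points per side. Its spacing $\zeta=a/(q-1)$ satisfies $u\zeta^2\ge2$. The one-dimensional Gram matrix has row sums at most $1+2\sum_{j\ge1}e^{-2j^2}<1.3$. Every eigenvalue is thus at most $(1.3/q)^n\le e^{-c'\Lambda(p)}$.

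In both cases $\Sigma\le e^{-p/40}+te^{-c'\Lambda(p)}$. Take $c=c'/2$ and use (5). ∎

### 4.2 The global steps

The next two results hold for EGO and for TREGO, since they allow arbitrary evaluations between the global steps.

**Theorem 4.1.** *Let $f\in\mathcal F$ and $\lambda=\log(1/\varepsilon)\ge1$. The number of global steps made while $\Delta_t>\varepsilon$ is at most $\exp\big(C\Lambda(R^2\lambda^{1/\nu})\big)$.*

**Proof.** Let $x$ be the point selected at such a step, and $s=s_t(x)$. Lemma 4.2, applied at $\bar x$ and at $x$, gives

$$c_0\Delta_t\le\mathrm{EI}_t(x)\le I_t(x)+Cs$$

for a constant $c_0\in(0,1)$. A step with $I_t(x)\ge c_0\Delta_t/2$ reduces the error by a constant factor, so there are at most $C\lambda$ of them.

At any other step, $s\ge c\Delta_t\ge c\varepsilon$. Since $\mathrm{EI}_t(x)\ge c_0\varepsilon$, the upper bound in (7) gives $m_t(x)-f_{\min}\le Cs\sqrt\lambda$. By (2) and (3),

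$$\mu\min\{1,\|x-\bar x\|^2\}\le\Delta_t+(m_t(x)-f_{\min})+s\le C_1s\sqrt\lambda ,\tag{9}$$

where we may take $C_1\ge\mu$. Put $\delta_0=\mu/(2C_1\sqrt\lambda)$.

To count the steps with $s\ge\delta_0$, apply Lemma 4.4 with $r=R$ and $\delta=\delta_0$. Here $r^2\delta^{-2/\nu}\le CR^2\lambda^{1/\nu}$.

Split the remaining steps into classes $s\in[\delta,2\delta)$, with $\delta=2^{-j}\delta_0\ge c\varepsilon$ and $j\ge1$. There are at most $C\lambda$ classes. By (9), each class lies in a ball around $\bar x$ with $r^2=C\delta\sqrt\lambda$. Because $\nu>2$,

$$r^2\delta^{-2/\nu}\le C\delta_0^{1-2/\nu}\sqrt\lambda\le C\lambda^{1/\nu}.$$

Lemma 4.4 now bounds the total by $CR^2\lambda^{5/2}\exp\big(C\Lambda(R^2\lambda^{1/\nu})\big)$. The prefactor is absorbed using (5). ∎

**Theorem 4.2.** *There is $\varepsilon_0>0$ such that the following holds for every $f\in\mathcal F$ and every DoE. If*

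$$0<\Delta_t\le\varepsilon_0\qquad\text{and}\qquad t\le\exp\Big(c\,\Lambda\big(R^2\log^{1/\nu}(1/\Delta_t)\big)\Big),$$

*then a global step does not decrease the error.*

**Proof.** Write $\Delta=\Delta_t$ and $\lambda=\log(1/\Delta)$, and take $\varepsilon_0<\mu$.

Suppose $f(x)<f_{\min}$. By (3), both $x$ and the best design point are within $\sqrt{\Delta/\mu}$ of $\bar x$. Lemma 4.1 gives $s_t(x)\le C\sqrt\Delta$, and Lemma 4.2 then gives

$$\mathrm{EI}_t(x)\le C\sqrt\Delta .\tag{10}$$

We exhibit a point with larger EI. Let $U=(b\lambda)^{1/\nu}$, for a constant $b\in(0,1]$ fixed below. If $\varepsilon_0$ is small in terms of $b$, then $U\ge\max\{1,p_0(1/2)\}$. Moreover $\Lambda(UR^2)\ge b^{1/\nu}\Lambda(R^2\lambda^{1/\nu})$, so Lemma 4.5 applies for a suitable $c$ in the statement. With (8) and (1), it gives $y\in\Omega$ such that

$$s_t^2(y)\ge\tfrac12\pi([U,\infty))\ge\frac{c_1}{b\lambda},$$

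where $c_1$ depends only on $\nu$. Since $m_t(y)-f_{\min}\le2$, (7) yields

$$\mathrm{EI}_t(y)\ge c\lambda^{-1/2}\exp(-4\bar\tau^2b\lambda/c_1).$$

Fix $b\le c_1/(16\bar\tau^2)$. Then $\mathrm{EI}_t(y)\ge c\lambda^{-1/2}\Delta^{1/4}$, which exceeds the bound (10) when $\varepsilon_0$ is small. Hence no improving point maximizes EI. ∎

### 4.3 The local steps

Let $E_k=f(x_k^*)-f(\bar x)$. This sequence is nonincreasing and bounds the error. Call iteration $k$ *small* if $\sigma_k\le\kappa\sqrt{E_k}$, where $\kappa\in(0,1]$ is a constant.

The next lemma shows that small iterations rarely fail. Each failure reveals new information about the first two derivatives of $f$ at $\bar x$, and there are only $O(n^2)$ of these.

**Lemma 4.6.** *If $\kappa$ and $\varepsilon_0$ are small enough, then for every $f\in\mathcal F$ and $\varepsilon<\varepsilon_0$, the number of small unsuccessful iterations with $\varepsilon<E_k\le\varepsilon_0$ is at most $Cn^2(1+\log\lambda)$, where $\lambda=\log(1/\varepsilon)$.*

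**Proof.** By (3) and Lemma 4.1, $f$ is convex on a ball of constant radius around $\bar x$. Also $\nabla f(\bar x)=0$. For $\varepsilon_0$ small, $x_k^*$ lies in that ball, and $r_k=\|x_k^*-\bar x\|$ satisfies

$$\mu r_k^2\le E_k\le Cr_k^2 .$$

*A failure occurs at an uncertain point.* Let $k$ be small and unsuccessful. For $\kappa$ small, $d_{\min}\sigma_k\le r_k$. Let $y$ be the point of the segment $[x_k^*,\bar x]$ at distance $d_{\min}\sigma_k$ from $x_k^*$. Then $y\in\Omega_k$, and by convexity

$$f(y)\le f(x_k^*)-d_{\min}\sigma_k\sqrt{\mu E_k}.$$

Let $x$ be the first local point of the iteration, selected at time $t$. The iteration fails, so all values observed up to its end exceed $f(x_k^*)-\sigma_k^2$. Hence

$$I_t(x)\le\sigma_k^2,\qquad I_t(y)\ge d_{\min}\sigma_k\sqrt{\mu E_k}-\sigma_k^2 .$$

Lemma 4.2 and $\mathrm{EI}_t(y)\le\mathrm{EI}_t(x)$ give $cI_t(y)\le\sigma_k^2+Cs_t(x)$. For $\kappa$ small, this implies $s_t(x)\ge c\sigma_k\sqrt{E_k}$.

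Define $v_k=(\phi(x)-\phi(x_k^*))/\sigma_k$. Since $\phi(x_k^*)\in V_t$,

$$\|v_k\|\le C,\qquad\operatorname{dist}(v_k,V_t)\ge c\sqrt{E_k}.\tag{11}$$

The vectors $v_j$ of all earlier such iterations belong to $V_t$.

*The vectors $v_k$ are close to a fixed subspace.* Let $W$ be spanned by the first and second partial derivatives of $\phi$ at $\bar x$, so that $\dim W\le2n^2$. Put $h=(x-x_k^*)/\sigma_k$, which has norm at most $d_{\max}$. Then $v_k$ is the average of $D\phi(z)h$ over $z\in[x_k^*,x]$.

On this segment $\|z-\bar x\|\le C\sqrt{E_k}$. By Lemma 4.1,

$$\big\|D\phi(z)h-D\phi(\bar x)h-D^2\phi(\bar x)[z-\bar x,h]\big\|\le C\|z-\bar x\|^{1+\alpha}.$$

Therefore

$$\operatorname{dist}(v_k,W)\le CE_k^{(1+\alpha)/2}.\tag{12}$$

*Counting.* Fix $b\le\varepsilon_0$ and consider the failures with $E_k\in(b^{1+\alpha/2},b]$. By (11) and (12), Lemma 4.3 applies with

$$A=C,\qquad\delta=cb^{1/2+\alpha/4},\qquad\eta=Cb^{1/2+\alpha/2}.$$

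For $\varepsilon_0$ small, $\log(A/\eta)\le2\log(1/b)$ and $\log(\delta/(e\eta))\ge\frac\alpha8\log(1/b)$. There are thus at most $32n^2/\alpha$ such failures. Finally, $C(1+\log\lambda)$ intervals of this form cover $(\varepsilon,\varepsilon_0]$. ∎

From now on, $\varepsilon_0\le1/e$ is small enough for both Theorem 4.2 and Lemma 4.6.

**Theorem 4.3.** *Let $f\in\mathcal F$, $\varepsilon<\varepsilon_0$ and $\lambda=\log(1/\varepsilon)$. From any initial DoE, TREGO reaches error at most $\varepsilon$ within*

$$\exp\big(C\Lambda(R^2)\big)+C\lambda$$

*further evaluations. If the initial error is at most $\varepsilon_0$, it needs at most $C\big(n^2\log(2n)+\lambda\big)$ further evaluations, for every $R$.*

**Proof.** Let $k_0$ be the first index with $E_{k_0}\le\varepsilon_0$. Every iteration contains a global step. By Theorem 4.1, the error is at most $\varepsilon_0/2$ after $\exp(C\Lambda(R^2))$ iterations.

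From then on, any success gives $E_{k+1}\le\varepsilon_0/2$, and any failure with $\sigma_k^2\le\varepsilon_0/2$ implies $E_k\le\varepsilon_0$. By (6), one of these occurs within $C$ iterations. Hence $k_0\le\exp(C\Lambda(R^2))$. In the second case of the statement, $k_0=0$.

Suppose $E_T>\varepsilon$. We bound $T$ by counting the iterations $k<T$.

*Failures that are not small.* Put $w_k=\log\big(\sigma_k/(\kappa\beta\sqrt{E_k})\big)$ and consider the potential $(w_k)_+$. Its initial value is at most $C\lambda$. No failure increases it, and a failure that is not small decreases it by $\log(1/\beta)$.

At a success, write $g_k=\log(E_k/E_{k+1})$, so that $w_{k+1}=w_k+\log\gamma+g_k/2$. If $w_k\le-\log\gamma$, the potential increases by at most $g_k/2$. Otherwise

$$g_k\ge\sigma_k^2/E_k\ge(\kappa\beta/\gamma)^2,$$

and the increase is at most $Cg_k$. The sum of the $g_k$ is at most $\log(2/\varepsilon)$. So there are at most $C\lambda$ failures that are not small.

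*All iterations.* By Lemma 4.6, the total number $F$ of failures satisfies

$$F\le k_0+C\lambda+Cn^2(1+\log\lambda).$$

Since $\sigma_T=\sigma_0\gamma^{T-F}\beta^F$, (6) gives $T\le C(1+F)$. Moreover $n^2\log\lambda\le n^2\log(n^2)+\lambda$. Hence

$$T\le C\big(k_0+n^2\log(2n)+\lambda\big).$$

Each iteration costs at most $G+L$ evaluations, and $n^2\log(2n)\le\exp(C\Lambda(R^2))$ by (5). ∎

## 5 Comparison of TREGO with EGO

### 5.1 A lower bound for all deterministic methods

The first term in Theorem 4.3 is the cost of finding the right basin. For large $R$, no deterministic method avoids it.

**Theorem 5.1.** *There is a constant $R_0$ such that, for $R\ge R_0$, every deterministic method that uses at most $\exp(c\Lambda(R^2))$ values of $f$ in total has error at least $1/2$ on some $f\in\mathcal F$.*

**Proof.** Answer every query by $0$. This determines a DoE.

Fix a small $\eta>0$, and then $U\in(0,1]$ with $\pi((0,2U))\le\eta$. We have $\Lambda(UR^2)\ge U\Lambda(R^2)$. For $R_0$ large, Lemma 4.5 therefore gives $y\in\frac12\Omega$ with

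$$\int\big(1-s_{t,u/2}^2(y)\big)\,\pi(du)\le2\eta .$$

Let $\mathcal H_u$ be the native space of $e^{-u\|x-x'\|^2}$. We use two standard facts [1]:

$$\|gh\|_{\mathcal H_u}\le\|g\|_{\mathcal H_{u/2}}\|h\|_{\mathcal H_{u/2}},\qquad \Big\|\int h_u\,\pi(du)\Big\|_{\mathcal H}^2\le\int\|h_u\|_{\mathcal H_u}^2\,\pi(du).$$

Let $g_u$ be $e^{-(u/2)\|\cdot-y\|^2}$ minus its minimum-norm interpolant in $\mathcal H_{u/2}$. It vanishes on the DoE and has norm at most $1$. The subtracted interpolant has squared norm $1-s^2_{t,u/2}(y)$. Define

$$f(x)=-\int g_u(x)\,g_u(2y-x)\,\pi(du).$$

Reflection about $y$ is an isometry of $\mathcal H_{u/2}$ that fixes $e^{-(u/2)\|\cdot-y\|^2}$. The two facts thus give

$$\|f\|_{\mathcal H}\le1,\qquad\|f+\phi(y)\|_{\mathcal H}^2\le8\eta .$$

The function $\psi=f+\phi(y)$ is even about $y$, so $\nabla\psi(y)=0$. By Lemma 4.1,

$$\|\nabla^2\psi\|\le C\sqrt\eta,\qquad|\psi(x)-\psi(y)|\le C\sqrt\eta\,\min\{1,\|x-y\|^2\}.$$

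For $\eta$ small in terms of $\nu$, (4) shows that $f\in\mathcal F$, with $\bar x=y$ and $f(y)\le-1/2$. But $f$ vanishes at every queried point. ∎

### 5.2 Worst-case complexities

Let $N_{\rm EGO}(\varepsilon)$ and $N_{\rm TREGO}(\varepsilon)$ be the numbers of evaluations, after the initial DoE, needed to reach error at most $\varepsilon$. The worst case is taken over $f\in\mathcal F$, initial DoEs, and choices among maximizers of EI.

**Theorem 5.2.** *For all $n\ge1$, $R\ge1$ and $\varepsilon\le\varepsilon_0/2$, with $\lambda=\log(1/\varepsilon)$,*

$$\exp\big(c\Lambda(R^2\lambda^{1/\nu})\big)\le N_{\rm EGO}(\varepsilon)\le\exp\big(C\Lambda(R^2\lambda^{1/\nu})\big),$$

$$N_{\rm TREGO}(\varepsilon)\le\exp\big(C\Lambda(R^2)\big)+C\lambda .$$

*If $n$ and $R$ exceed suitable constants, then also $N_{\rm TREGO}(\varepsilon)\ge c\exp(c\Lambda(R^2))+c\lambda$.*

**Proof.** The upper bounds are Theorems 4.1 and 4.3.

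Take $f=-\phi(0)$ and a single initial point with error $2\varepsilon$. Repeated use of Theorem 4.2 gives the lower bound for EGO.

Run TREGO on the same instance. Every improving point is within $C\sqrt\varepsilon$ of $x_0^*$. Until an improvement occurs, the local points of iteration $k$ are at distance at least $d_{\min}\sigma_0\beta^k$ from $x_0^*$. A local improvement therefore takes at least $c\lambda$ evaluations. By Theorem 4.2, a global improvement takes at least $\exp(c\Lambda(\lambda^{1/\nu}))$ evaluations, which is at least $c\lambda$ once $n$ exceeds a constant.

The other term of the lower bound comes from Theorem 5.1, applied with a one-point initial DoE and deterministic tie-breaking. ∎

On the unit cube with $n\ge2$, the two usual choices of lengthscale give the following bounds.

| | $\ell\asymp1$ (so $R\asymp\sqrt n$) | $\ell\asymp\sqrt n$ (so $R\asymp1$) |
|---|---|---|
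| EGO, worst case | $\lambda^{\Theta(n)}$ | $n^{\Theta(\lambda^{1/\nu})}$ for $\lambda\le n^{\nu/2}$, and $e^{\Theta(n)}$ for $\lambda\asymp n^\nu$ |
| TREGO, any start | $e^{O(n)}+O(\lambda)$ | $n^{O(1)}+O(\lambda)$ |
| TREGO, initial error at most $\varepsilon_0$ | $O(n^2\log n+\lambda)$ | $O(n^2\log n+\lambda)$ |

The gap is not confined to special objectives. Let $R\asymp\sqrt n$, and take any $f\in\mathcal F$ and any DoE with error $\Delta\in(0,\varepsilon_0]$. By Theorem 4.3, TREGO halves the error within $O(n^2\log n+\log(1/\Delta))$ evaluations. By Theorem 4.2, EGO with the same model and data finds no better point until its DoE holds $e^{cn}$ points.

### 5.3 Maximum likelihood variance

EGO stalls in Theorem 4.2 because distant points keep too much variance. The maximum likelihood estimate $\tau_t^2=\|m_t\|^2_{\mathcal H}/t$ tends to zero, so it might seem to be a remedy. Bull [2, Theorem 3] showed that it can miss a hidden well. We show that it can also cost exponentially many evaluations on a strongly convex objective.

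**Theorem 5.3.** *Let $R=1$ and let $n$ be even and large. Fix a vertex $q$ of $\Omega$, and call a vertex balanced if it is orthogonal to $q$. There is $f\in\mathcal F$, strongly convex on $\Omega$ with condition number at most $2$ and minimizer $0$, with the following property.*

*Start EGO, with $\tau_t^2=\|m_t\|_{\mathcal H}^2/t$, from any set of at least $Cn\log n$ vertices that contains $\pm q$ and a balanced vertex. Then it evaluates only vertices until its DoE contains all $\binom n{n/2}$ balanced ones. Until then, its error is at least $\mu$.*

**Proof.** For a small constant $b>0$, put

$$g(x)=b^{-2}\int_b^{2b}e^{-u\|x\|^2}\big(e^{-b}-e^{-b\|x\|^2}\big)\,du,\qquad h=\phi(q)+\phi(-q).$$

The function $g$ is a mixture of Gaussians with a bounded signed density relative to $\pi$, so $\|g\|_{\mathcal H}\le C$. On the unit ball, $\nabla^2(g+bh)=2I+O(b)$ uniformly in $n$. Also $g+bh$ is even. Hence $f=A(g+bh)$ has the stated properties for small constants $b$ and $A$.

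The function $g$ vanishes at every vertex. While the DoE consists of vertices, the data are therefore those of $Abh\in V_t$, and $m_t=Abh$. Dividing EI by $Ab$, we may write

$$\mathrm{EI}_t(x)=\mathbb E\big(\tau s_t(x)Z-D(x)\big)_+,\qquad D=h-2K(2),\qquad0<\tau\le2/\sqrt t .$$

Put $w=1-\|x\|^2$ and $z=x\cdot q$. Then $h(x)=K(2-w-2z)+K(2-w+2z)$. On $[0,4]$, both $-K'$ and $K''$ lie between positive constants. Hence $D(x)\ge c(w+z^2)$, and $D=0$ at the balanced vertices.

*A lower bound at the vertices.* For $u\ge n^2$, the Gaussian Gram matrix of all $2^n$ vertices has least eigenvalue $(1-e^{-4u/n})^n\ge1/2$. By (8) and (1), every unvisited vertex has $s_t\ge cn^{-\nu}$. So while a balanced vertex remains unvisited, the largest EI at a vertex satisfies

$$\mathrm{EI}^*\ge c\tau n^{-\nu}.$$

*An upper bound elsewhere.* Let $x\in\Omega$ not be a vertex, and let $c_2$ be a small constant. If $D(x)\ge c_2$, then (7) gives $\mathrm{EI}_t(x)\le\tau e^{-ct}<\mathrm{EI}^*$.

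Otherwise $w$ and $|z|$ are small. Let $v$ be a nearest vertex to $x$, and $d=\|x-v\|\in(0,1]$. With $a=n^{-1/2}$,

$$w=\sum_i(a^2-x_i^2)\ge a\|x-v\|_1\ge\max\big\{d/\sqrt n,\ |(x-v)\cdot q|\big\}.$$

At $w=0$, the derivative of $h$ with respect to $z$ is $O(|z|)$. For $c_2$ small, it follows that

$$D(x)-D(v)\ge cw-C(|z|+w)w\ge c_3d/\sqrt n .$$

Also $s_t(x)\le s_t(v)+Cd$. Thus

$$\mathrm{EI}_t(x)\le J(d):=\mathbb E\big(\tau(s_t(v)+Cd)Z-D(v)-c_3d/\sqrt n\big)_+ .$$

The function $J$ is convex, and $J(0)=\mathrm{EI}_t(v)\le\mathrm{EI}^*$. By (7), $J(1)\le C\tau e^{-ct/n}<\mathrm{EI}^*$ when $t\ge Cn\log n$. Therefore $J(d)<\mathrm{EI}^*$.

The next point is thus a vertex, and the claim follows by induction. ∎

On this same instance, TREGO with a fixed variance needs $n^{O(1)}+O(\lambda)$ evaluations, by Theorem 4.3.

## 6 Conclusions and perspectives

For the class $\mathcal F$, with exact evaluations, exact maximization of EI and a variance kept in a fixed interval, the analysis gives three conclusions.

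- The worst-case cost of EGO is $\exp\big(\Theta(\Lambda(R^2\log^{1/\nu}(1/\varepsilon)))\big)$. A lengthscale of order $\sqrt n$ makes it polynomial in $n$, but the degree grows with the accuracy.
- The trust region removes the accuracy from that exponent. After a cost independent of $\varepsilon$, TREGO converges linearly at a rate independent of $n$.
- A lengthscale of order $\sqrt n$ and a trust region together give global optimization in $n^{O(1)}+O(\log(1/\varepsilon))$ evaluations.

The bounds count evaluations only, and ignore the cost of maximizing EI. Their constants, including those in the exponents, depend on $\mu$ and have not been optimized. We have not analyzed TREGO with the maximum likelihood variance, estimated trends or estimated lengthscales, all of which are used in the experiments of [5]. Minimizers on the boundary and objectives outside the native space are also left open here.
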